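# Limits on covariate balance when rerandomization must preserve the usual standard error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization excludes unbalanced assignments, but it generally biases the usual variance estimator. Classical restricted randomization avoids this by being *valid*: it retains the pairwise assignment probabilities of complete randomization. We study how much balance a valid design can guarantee for two equal groups, $n$ units and $k$ covariates with largest leverage $h$.

For every covariate matrix of rank $k$, the smallest attainable Mahalanobis threshold lies between $k$ and $k+C\sqrt h$, where $C$ is an absolute constant. For one covariate, the order $\sqrt h$ cannot be improved. For nearly uncorrelated covariates with $h\log^2(2k)\to0$, every difference in means can be held to $1+o(1)$ standard errors, which is optimal.

For at most $n/\log^3n$ evenly split binary covariates with arbitrary correlations, the same bound holds if $h\le(1-\varepsilon)/\sqrt n$. It can fail if $h$ may be as large as $(1+\varepsilon)/\sqrt n$. For $\sqrt n\ll k\le n$, we construct $k$ such covariates for which every valid design permits a difference of order at least $\sqrt{\log(k/\sqrt n)}$ standard errors.

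## 1. A brief history of restricted randomization

An experimenter who refuses to use unbalanced assignments changes the distribution on which the standard error rests. How many assignments can be refused before the analysis has to change as well?

Morgan and Rubin (2012) accept the change. They redraw until a balance criterion is met and then analyze by a randomization test. Li, Ding and Rubin (2018) and Wang and Li (2022) supply the corresponding large-sample theory.

An older approach excludes bad layouts while leaving expected mean squares unchanged [Yates (1948); Grundy and Healy (1950); Youden (1972); Bailey (1983); Bailey and Rowley (1987)]. In their Section 5.1, Morgan and Rubin observe that this work mostly concerns field plots and seems to lack a version for several covariates.

Some general tools are available. In survey sampling, avoiding unwanted samples while retaining pairwise inclusion probabilities has been treated by convexity and linear programming [Wynn (1977); Rao and Nigam (1990)]. Austrin and Håstad (2011) study supports of pairwise independent distributions through duality and hypercontractivity. He et al. (2008) use a related moment argument in quadratic optimization.

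These arguments allow a small constant fraction of assignments to be excluded. They give a Mahalanobis threshold of $k+O(\sqrt k)$ and calipers of $O(\sqrt{\log 2k})$ standard errors (Corollary 2.3). We know of no better bounds for general covariates, and complete randomization already achieves both with high probability.

Here we (a) locate the best Mahalanobis threshold for every covariate matrix, up to an error that does not grow with $k$, (b) give conditions under which a valid design never produces a "significant" covariate difference and (c) construct covariates for which no valid design can make that promise.

## 2. Valid rerandomization in general

### 2.1. Procedure

Let $n\ge4$ be even, let $W$ be the vector of treatment indicators and put $z=2W-\mathbf 1$. A design is a distribution on
$$\Omega=\{z\in\{-1,1\}^n:\mathbf 1'z=0\}.$$
Complete randomization is the uniform distribution. Write $J=\mathbf 1\mathbf 1'/n$ and $\Pi=I-J$. A design is *valid* if it has the same first two moments as complete randomization:
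$$\mathbb Ez=0,\qquad \mathbb Ezz'=\frac n{n-1}\Pi. \tag{1}$$

Given a set $\mathcal A=-\mathcal A$ of acceptable assignments, the procedure is as follows:

1. Find probabilities $\pi(z)$, zero outside $\mathcal A$, that satisfy (1).
2. Draw a complete randomization $z$.
3. Accept it with probability $\pi(z)/\max\pi$. Otherwise return to Step 2.

Our question is when Step 1 has a solution.

The $n\times k$ covariate matrix $x$ is fixed, and is standardized so that $\sum_ix_{ij}=0$ and $\sum_ix_{ij}^2=n$. Put $X=x/\sqrt n$, so that $\Gamma=X'X$ is the correlation matrix. Let $H$ be the orthogonal projection onto the column space of $x$, and let
$$h=\max_iH_{ii}\in[1/n,1],\qquad L=\max_{i,j}|x_{ij}|\ge1.$$
The Mahalanobis distance, and the $j$th difference in means divided by its standard deviation under complete randomization, are
$$M=(1-1/n)\,z'Hz,\qquad t_j=\sqrt{1-1/n}\,(X'z)_j.$$
Let $a^*(x)$ be the smallest bound on $M$, and $t^*(x)$ the smallest bound on $\max_j|t_j|$, that some valid design satisfies with probability one.

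Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}A'B$.

### 2.2. Maintaining the usual standard error

Let $\hat\tau$ be the difference in outcome means and $\hat V=2(s_T^2+s_C^2)/n$ its usual variance estimator. The following classical fact explains the definition.

**Theorem 2.1.** *Under a valid design, $\mathbb E\hat\tau$, $\operatorname{var}\hat\tau$ and $\mathbb E\hat V$ equal their values under complete randomization, for all potential outcomes. Conversely, if $\hat\tau$ and $\hat V$ are unbiased whenever the treatment has no effect, then the design is valid.*

*Proof.* Each of $\hat\tau$, $\hat\tau^2$ and $\hat V$ is a polynomial of degree at most two in $z$, which proves the first claim. For a centered outcome $y$ unaffected by treatment,
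$$\hat\tau=\frac{2y'z}n,\qquad \hat V=\frac{4\{|y|^2-(y'z)^2/n\}}{n(n-2)}.$$
Unbiasedness gives $\mathbb Ey'z=0$ and $\mathbb E(y'z)^2=n|y|^2/(n-1)$ for all such $y$, which is (1). ∎

A valid design therefore cannot reduce variance. What it can offer is a guarantee about the assignment actually used.

### 2.3. Criteria that can be made valid

Let $\mathcal B$ be the space of symmetric $n\times n$ matrices with zero diagonal and zero row sums, and write $q_B(z)=z'Bz$. The next lemma is the standard separation criterion, adapted to fixed group sizes.

**Lemma 2.2.** *A set $\mathcal A=-\mathcal A$ supports a valid design if and only if, for every $B\in\mathcal B$, some $z\in\mathcal A$ has $q_B(z)\ge0$.*

*Proof.* The matrix $zz'-n\Pi/(n-1)$ lies in $\mathcal B$, and its inner product with $B$ is $q_B(z)$. Zero is in the convex hull of these matrices exactly when no $B$ strictly separates it from them. Randomly exchanging the group labels then gives $\mathbb Ez=0$. ∎

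We need two facts about complete randomization. First, a product of two distinct coordinates of $z$ has mean $-1/(n-1)$, and a product of four has mean $3/\{(n-1)(n-3)\}$. Expanding gives
$$\mathbb Eq_B=0,\qquad \mathbb Eq_B^2=\frac{2n(n-2)}{(n-1)(n-3)}\|B\|_F^2\qquad(B\in\mathcal B). \tag{2}$$
The symmetric matrices orthogonal to $\mathcal B$ are spanned by diagonal matrices and matrices $\mathbf 1d'+d\mathbf 1'$. Their quadratic forms are constant on $\Omega$. Hence $\operatorname{var}(z'Nz)\le C\|N\|_F^2$ for every matrix $N$.

Second, every polynomial $F$ on $\Omega$ of degree at most eight satisfies
$$\|F\|_4\le C\|F\|_2,\qquad\text{and hence}\qquad\|F\|_2\le C\|F\|_1, \tag{3}$$
where $\|F\|_p=(\mathbb E|F|^p)^{1/p}$. This is hypercontractivity for the middle slice of the cube [Lee and Yau (1998); see Filmus (2016)].

If $\|q_B\|_2=1$, then $\mathbb E(q_B)_+=\|q_B\|_1/2\ge c$. The Cauchy–Schwarz inequality therefore gives an absolute constant $c_0>0$ with
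$$\Pr(q_B\ge c_0\|q_B\|_2)\ge c_0\qquad(B\in\mathcal B). \tag{4}$$

**Corollary 2.3.** *Every symmetric set with probability above $1-c_0$ under complete randomization supports a valid design. Consequently, $a^*(x)\le k+C\sqrt k$ and $t^*(x)\le C\sqrt{\log2k}$.*

*Proof.* Combine (4) with Lemma 2.2. For $M$, apply Chebyshev's inequality. For the $t_j$, generate $z$ from a random pairing with independent coin tosses within pairs, and apply Hoeffding's inequality and a union bound. ∎

## 3. Valid rerandomization using Mahalanobis distance

Under complete randomization with small leverages, $M$ has standard deviation of order $\sqrt k$. A valid design must retain the mean of $M$, but it can remove nearly all of the variation.

**Theorem 3.1.** *For every even $n\ge4$ and every covariate matrix of rank $k$, there is a valid design under which*
$$|M-k|\le C\sqrt h$$
*with probability one. Moreover, $k\le a^*(x)\le k+C\sqrt h$.*

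The lower bound holds because (1) gives $\mathbb EM=k$. The rest is proved in the Appendix. No normality is assumed, outliers are allowed and $k$ may be as large as $n-1$. Because $h\le1$, the threshold $k+C$ always suffices.

The error term cannot be dropped for any $k$, and it cannot be replaced by $o(\sqrt h)$ uniformly in $k$.

**Theorem 3.2.** *(a) For every $k$ and every even $n\ge\max(4,2k)$, some matrix of rank $k$ has $a^*(x)\ge(k+1)(1-1/n)$.*

*(b) If $k=1$, $x\in\{-1,1\}^n$ and $\sqrt n$ is a multiple of four, then $a^*(x)\ge1+8\sqrt h$.*

*Proof.* (a) Let column $j$ be proportional to $e_{2j-1}-e_{2j}$, where the $e_i$ are the coordinate vectors. Then $z'Hz$ is an integer, and its mean $kn/(n-1)$ exceeds $k$.

(b) Here $h=1/n$, and $x'z$ is a multiple of four with mean square greater than $n$. Thus some assignment in the design has $|x'z|\ge\sqrt n+4$. For that assignment,
$$M\ge(1-1/n)(1+4/\sqrt n)^2\ge1+8/\sqrt n.\qquad∎$$

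Theorem 3.1 and the finite population central limit theorem give the limit on the proportion of assignments that can be declared unacceptable.

**Corollary 3.3.** *If the rank $k$ is fixed and $h\to0$, then the proportion of complete randomizations with $M\le a^*(x)$ tends to $\Pr(\chi_k^2\le k)$.*

This limit is about $0.68$ for one covariate and $0.56$ for ten. Under these conditions, the Mahalanobis criterion is compatible with validity only when more than half of all assignments are acceptable.

## 4. Valid rerandomization using calipers

A caliper criterion bounds each $|t_j|$ separately. Because $\mathbb Et_j^2=1$ under a valid design, $t^*(x)\ge1$.

### 4.1. Nearly uncorrelated covariates

**Theorem 4.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that, if $\|\Gamma-I\|\le\delta$ and $h\log^2(2k)\le\delta$, then some valid design satisfies*
$$1-\varepsilon\le|t_j|\le1+\varepsilon\qquad(j=1,\dots,k)$$
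*with probability one.*

For example, suppose that the raw covariate entries are drawn independently from a fixed, bounded, nondegenerate distribution, and that $k=o(n/\log^2n)$. Then $\|\Gamma-I\|\to0$ and $h=O(k/n)$ in probability. With probability tending to one, there is a valid design under which no $|t_j|$ ever reaches $1.96$. Under complete randomization, about one covariate in twenty does so.

### 4.2. Arbitrary correlations

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$, and let $n$ be sufficiently large in terms of $\varepsilon$. If $k\le n/\log^3n$ and $h\le(1-\varepsilon)/\sqrt n$, then $t^*(x)\le(1+\varepsilon)L$.*

Theorems 4.1 and 4.2 are proved in the Appendix.

Call a binary covariate *evenly split* if each value is taken by half of the units. Such covariates have $L=1$, so Theorem 4.2 gives the optimal caliper, whatever their correlations. The leverage condition is sharp, including its constant.

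**Theorem 4.3.** *(a) For any $\kappa>\kappa_0>1$ there is $K$ such that, for all large even $n$, some set of at most $K\sqrt n$ evenly split binary covariates has*
$$h\le\kappa/\sqrt n\qquad\text{and}\qquad t^*(x)\ge\kappa_0.$$

*(b) For all large even $n$ and all $k$ with $C\sqrt n\le k\le n$, some set of $k$ evenly split binary covariates has*
$$h\le k/n\qquad\text{and}\qquad t^*(x)\ge c\sqrt{\log(k/\sqrt n)}.$$

*Proof.* Let $g\le\sqrt n$ be a positive even integer. Divide the units into $m=\lfloor n/g\rfloor$ blocks of size $g$ or $g+2$. Let $d_l$ equal $1$ on half of block $l$, $-1$ on the other half and $0$ elsewhere. Each $s\in\{-1,1\}^m$ defines an evenly split covariate $\sum_ls_ld_l$. Any collection of these covariates has $h\le1/g$.

Put $u_l=d_l'z$. A valid design has $\mathbb E|u|^2=n^2/(n-1)$, so it uses an assignment with $|u|\ge n/\sqrt{n-1}$. For this assignment, the unit vector $v=u/|u|$ satisfies
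$$|v|_\infty\le(g+2)/\sqrt n, \tag{5}$$
and the covariate indexed by $s$ has $|t|\ge|s'v|$. We therefore need a short list of sign vectors such that every $v$ satisfying (5) has a large inner product with one of them.

We use the $\varepsilon$-net theorem [Blumer et al. (1989)]: for $p<1/2$, some list of at most $Cmp^{-1}\log(1/p)$ sign vectors meets every half-space that contains a fraction at least $p$ of $\{-1,1\}^m$.

We also use a grouping bound, as in Montgomery-Smith (1990). If $s$ is uniform, $r$ is a positive integer and $|w|_\infty^2\le|w|^2/(2r)$, then
$$\Pr\big(s'w\ge|w|\sqrt{r/8}\big)\ge(3/32)^r. \tag{6}$$
To see this, divide the coordinates greedily into $r$ groups, each of squared norm at least $|w|^2/(2r)$. By symmetry and the Paley–Zygmund inequality, the signed sum over a group is at least half of that group's norm with probability at least $3/32$. The groups are independent, which proves (6).

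For (b), take $r=\lfloor\frac14\log(k/\sqrt n)\rfloor$ and the largest even $g$ with $g+2\le\sqrt{n/(2r)}$. Then $m\le C\sqrt{rn}$. Apply the net theorem with $p=(3/32)^r$. When $k/\sqrt n$ is large enough, $1/g\le k/n$ and the list has length at most $C\sqrt n\,e^{3r}\le k$. Add arbitrary sign vectors to reach $k$. By (5) and (6), $t^*(x)\ge\sqrt{r/8}$.

For (a), take the least even $g\ge\sqrt n/\kappa$, and fix $\kappa_1\in(\kappa_0,\kappa)$. For large $n$, (5) gives $|v|_\infty\le1/\kappa_1$. Put $\eta=1-\kappa_0/\kappa_1$, choose an integer $r\ge8\kappa_0^2/\eta$ and call a coordinate small if $v_l^2\le\eta/(2r)$.

If the small coordinates have squared norm at least $\eta$, then (6) and symmetry give $\Pr(s'v\ge\kappa_0)\ge\frac12(3/32)^r$. Otherwise, the absolute values of the other coordinates sum to at least $\kappa_1(1-\eta)=\kappa_0$. There are at most $2r/\eta$ of these coordinates, so $\Pr(s'v\ge\kappa_0)\ge2^{-1-2r/\eta}$.

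Neither lower bound depends on $n$. The net theorem thus gives a list of length $O(m)=O(\sqrt n)$. ∎

**Corollary 4.4.** *Fix $\varepsilon\in(0,1/2)$, and consider the largest $t^*(x)$ over sets of $k$ evenly split binary covariates with $h\le k/n$. As $n\to\infty$, it*

- *tends to one if $k\le(1-\varepsilon)\sqrt n$;*
- *tends to infinity if $k/\sqrt n\to\infty$ and $k\le n$;*
- *has order $\sqrt{\log k}$ if $n^{1/2+\varepsilon}\le k\le n$.*

This follows from Theorems 4.2 and 4.3 and Corollary 2.3. In the last range, no valid design can in general improve on the order of the bound that complete randomization satisfies with high probability.

## 5. Discussion

### 5.1. Related balancing results

For $k\le n$ bounded covariates, Spencer (1985) gives a single signing whose standardized differences are all bounded. Theorem 4.3 shows that such signings need not support a valid design, and that this failure begins near $k=\sqrt n$.

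A logarithmic obstruction is already known for general correlation matrices, some of which cannot be realized by uniformly bounded random variables [Alon et al. (2006)]. That obstruction is absent here, because the covariates of a randomly chosen unit realize $\Gamma$ with values $\pm1$. Theorem 4.2 works by imitating those covariates, and Theorem 4.3 shows where imitation becomes impossible.

The Gram–Schmidt walk design [Harshaw et al. (2024)] balances covariates while bounding the assignment covariance from above. Validity requires equality, and our lower bounds arise from the requirement that variances not decrease.

### 5.2. Limitations and additional considerations

Validity concerns two moments. We do not claim a normal limit for $\hat\tau$. A randomization test drawing from $\pi$ remains exact under a sharp null hypothesis.

The upper bounds are existence results. Carathéodory's theorem reduces each design to at most $n(n-3)/2+1$ splits of the units, but we give no efficient algorithm for finding them, and the constants are not optimized. We have not determined the exact growth of the worst-case caliper when $k/\sqrt n$ diverges more slowly than every power of $n$.

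## 6. Conclusion

With two equal groups, valid restricted randomization extends to any number of covariates. The Mahalanobis threshold can be lowered to within a constant of $k$, but never below $k$. Calipers can be lowered almost to one standard error under conditions on correlation and leverage. Without such conditions, slightly more than order $\sqrt n$ binary covariates can defeat any fixed caliper. Stricter criteria require giving up unbiasedness of the usual variance estimator.

## Appendix

Each upper bound is proved through Lemma 2.2. Given $B\in\mathcal B$, we find a balanced $z$ with $q_B(z)\ge0$.

### A.1. Mahalanobis distance with large variance

In this subsection, expectations are under complete randomization and $H$ has rank $k$. Define $A_{ii}=0$ and, for $i\ne j$,
$$A_{ij}=H_{ij}+d_i+d_j,\qquad d_i=\frac{H_{ii}-k/(2n-2)}{n-2}.$$
Then $A\in\mathcal B$ and $|d_i|\le2h/n$. It follows that $\|A\|\le6$ and that each row of $A$ has norm at most $3\sqrt h$. Also,
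$$f:=q_A=\frac n{n-1}(M-k).$$
Put $\sigma=\|f\|_2$. Because $A-H$ is orthogonal to $\mathcal B$, (2) gives
$$\sigma^2\ge2\|A\|_F^2=2\langle A,H\rangle\ge2k(1-2h). \tag{7}$$

**Lemma A.1.** *There are absolute constants $K$ and $\sigma_0$ with the following property. If $\sigma\ge\sigma_0$, $R\in\mathcal B$ and $\langle R,A\rangle=0$, then each of the intervals $[0,4K\sqrt h]$ and $[-4K\sqrt h,0]$ contains $f(z)$ for some $z\in\Omega$ with $q_R(z)\ge0$.*

*Proof.* We use exchangeable pairs [Stein (1986)], with a test function that decreases outside the target interval. If $R=0$, replace it by any nonzero member of $\mathcal B$ orthogonal to $A$. Normalize $r=q_R$ so that $\|r\|_2=1$, and assume $K,\sigma\ge1$.

*Step 1: Identities for swaps.* Let $\Delta_{ij}F$ be the change in $F$ when $z_i$ and $z_j$ are exchanged, and put
$$[F,G]=\frac1n\sum_{i<j}\Delta_{ij}F\,\Delta_{ij}G.$$
If $z_i=1$ and $z_j=-1$, then for $B\in\mathcal B$,
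$$\Delta_{ij}q_B=-4\{(Bz)_i-(Bz)_j+2B_{ij}\}. \tag{8}$$
Summing gives $\sum_{i<j}\Delta_{ij}q_B=-2(n-1)q_B$. Swaps preserve the uniform distribution, so for every $F$,
$$\mathbb E[F,q_B]=4(1-1/n)\,\mathbb E(Fq_B). \tag{9}$$

A polynomial of degree at most eight is a sum of eigenfunctions of $-\sum_{i<j}\Delta_{ij}$ with eigenvalues $l(n+1-l)$, $l\le8$ [Filmus (2016)]. For such polynomials,
$$\mathbb E[F,F]\le16\,\mathbb EF^2. \tag{10}$$

Multiplying two instances of (8) and using the zero row sums gives
$$[f,q_B]=\Big(8-\frac{32}n\Big)z'ABz+\frac8nfq_B+\frac{64}n\sum_{z_i=1,\;z_j=-1}A_{ij}B_{ij}.$$
We have $\|AB\|_F\le6\|B\|_F$ and $\|A\|_F\le6\sqrt n$. By (2) and (3), each term has standard deviation at most $C\|B\|_F$.

Write $V_p=n^{-1}\sum_{i<j}|\Delta_{ij}f|^p$. Taking $B=R$ and $B=A$, and computing means by (9), we obtain
$$\|[f,r]\|_2\le C,\qquad3\sigma^2\le\mathbb EV_2\le4\sigma^2,\qquad\operatorname{var}V_2\le C\sigma^2. \tag{11}$$
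The row bound on $A$ and (8) give $\|\Delta_{ij}f\|_2^2\le Ch$. Hence, by (3),
$$\mathbb EV_4\le Ch\sigma^2. \tag{12}$$

*Step 2: Excluding atypical assignments.* Put $\nu=K\sqrt h$ and
$$\Lambda=\frac{33V_4}{\nu^2\sigma^2}+\frac{(V_2-\mathbb EV_2)^2}{\sigma^4}.$$
This is a nonnegative polynomial of degree at most eight. By (3) and (10)–(12),
$$\mathbb E\Lambda+(\mathbb E[\Lambda,\Lambda])^{1/2}\le C(K^{-2}+\sigma^{-2}). \tag{13}$$
Where $\Lambda<1$, we have $V_2\ge2\sigma^2$ and $33V_4\le\nu^2\sigma^2$. Define
$$\chi=(1-\Lambda)_+,\qquad\Theta(r)=\frac{r_+^2}{1+r^2},\qquad\omega=\chi\,\Theta(r).$$

Let $c_1=c_0/32$, and suppose that $K\le c_1\sigma$. Let $F$ be $f$ truncated to $[-2c_1\sigma,2c_1\sigma]$. Then $[F,f]\ge0$ everywhere. Where $|f|\le c_1\sigma$ and $\Lambda<1$,
$$[F,f]\ge V_2-V_4/(c_1\sigma)^2\ge\sigma^2.$$
By (9), $\mathbb E[F,f]\le8c_1\sigma^2$, so this event has probability at most $c_0/4$.

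For large $K$ and $\sigma$, (4) and (13) now show that the event $\{r\ge c_0,\ \Lambda\le\frac12,\ |f|>c_1\sigma\}$ has probability at least $c_0/2$. Therefore
$$\mathbb E(\omega|f|)\ge c\sigma. \tag{14}$$

*Step 3: The test function.* Put $u=(f\mp2\nu)/\nu$, choosing the sign so that the target interval is $|u|\le2$. Suppose that the conclusion fails. Then $|u|>2$ wherever $\omega>0$. Let
$$\psi(u)=\begin{cases}2u,&|u|\le1,\\ \operatorname{sign}(u)+1/u,&|u|>1.\end{cases}$$
This function is bounded by two and is 2-Lipschitz. Where $\omega>0$, we have $\psi(u)f\ge|f|-6\nu$. Thus (14) gives
$$\mathbb E(\omega\psi f)\ge c\sigma-6K. \tag{15}$$

For $|u|\ge2$ and every real $s$,
$$s\{\psi(u+s)-\psi(u)\}\le\frac{33s^4-s^2}{2u^2}.$$
Indeed, if $|s|\le|u|/2$, the left side equals $-s^2/\{u(u+s)\}\le-s^2/(2u^2)$. Otherwise $|s|\ge1$, and the left side is at most $4|s|\le16s^4/u^2$.

Take $s=\Delta_{ij}f/\nu$ and sum over pairs. Because $33V_4\le\nu^2V_2$ where $\omega>0$, we obtain $\omega\,[\psi,f]\le0$ everywhere.

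*Step 4: The contradiction.* The derivative $\Theta'$ is bounded and Lipschitz. For each swap $\Delta$, the product rule therefore gives
$$\Delta(\omega\psi)=\omega\,\Delta\psi+\psi\chi\,\Theta'(r)\,\Delta r+O\Big((\Delta r)^2+\frac{|\Delta f||\Delta r|}\nu+|\Delta\Lambda|\Big).$$
Multiply by $\Delta f/n$, sum over pairs and take expectations. The first term is nonpositive by Step 3, and the second is at most $C$ by (11). By the Cauchy–Schwarz inequality and (3), the three remainders are bounded by constant multiples of
$$\sqrt h\;\mathbb E[r,r],\qquad\nu^{-1}(\mathbb EV_4\;\mathbb E[r,r])^{1/2},\qquad(\mathbb E[\Lambda,\Lambda]\;\mathbb EV_2)^{1/2}.$$
Since $\mathbb E[r,r]\le4$, (9) and (11)–(13) yield
$$\mathbb E(\omega\psi f)\le C(1+\sigma/K).$$
This contradicts (15) when first $K$ and then $\sigma_0$ are chosen large enough. ∎

### A.2. Rounding fractional assignments

Let $\mathcal K=\{y\in[-1,1]^n:\mathbf 1'y=0\}$. Because $n$ is even, $\mathcal K$ is the convex hull of $\Omega$.

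We use the partial coloring theorem of Lovett and Meka (2015), with its tolerance sent to zero by compactness. It states that if $y\in[-1,1]^m$, $v_j\in\mathbb R^m$, $\lambda_j\ge0$ and $\sum_je^{-\lambda_j^2/16}\le m/16$, then some $y+\Delta\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|v_j'\Delta|\le\lambda_j|v_j|$ for all $j$.

The next lemma is a deterministic relative of the sub-isotropic rounding of Bansal (2019).

**Lemma A.2.** *Suppose that the rows of $X$ have norm at most $\rho$. Let $B\in\mathcal B$, and let $b_i$ be the diagonal entries of $|B|=(B^2)^{1/2}$. For every $y\in\mathcal K$ there is $z\in\Omega$ with*
$$|X'(z-y)|_\infty\le C\rho\log2k,\qquad z'Bz\ge y'By-128\sum_ib_i(1-y_i^2).$$

*Proof.* Put $D=\operatorname{diag}(b_i)$ and $N=B+128D$. We move $y$ to a vertex without decreasing $y'Ny$. At each stage, only the $m$ coordinates with $|y_i|<1$ may move.

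Rows of $|B|$ with $b_i=0$ vanish. On the other moving coordinates, $D^{-1/2}|B|D^{-1/2}$ is positive semidefinite with trace at most $m$. Thus at most $m/128$ of its eigenvalues exceed $128$. Since $B\succeq-|B|$, at most $m/128$ homogeneous linear constraints on a move $\Delta$ ensure that $\Delta'N\Delta\ge0$. No constraint is needed if $m\le128$.

While $m>128$, apply partial coloring with these constraints and with $\mathbf 1'\Delta=0$ and $y'N\Delta=0$, all with threshold zero. They contribute at most $m/32$ to the sum in the theorem.

If $k\le m/32$, impose $X'\Delta=0$ as well. Otherwise, let $v_j$ be column $j$ of $X$ restricted to the moving coordinates, and take $\lambda_j=23\rho/|v_j|$ for each nonzero $v_j$. This is allowed because
$$\sum_je^{-\lambda_j^2/16}\le\frac{16\sum_j|v_j|^2}{23^2\rho^2}\le\frac m{32}.$$
Each stage at least halves $m$. Hence only $O(\log2k)$ stages change $X'y$, each by at most $23\rho$ per coordinate.

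When $m\le128$, write $y$ as the mean of a random $z\in\Omega$. Only the moving coordinates vary, so $\mathbb Ez'Nz\ge y'Ny$. Choose a value of $z$ with $z'Nz\ge y'Ny$. This changes each coordinate of $X'y$ by at most $256\rho$. ∎

Call $S$ a *norming matrix* for $B\in\mathcal B$ if $S$ is symmetric with zero diagonal, $\|S\|\le2$ and $\langle S,B\rangle=\|B\|_*$. One is obtained by deleting the diagonal of the matrix sign of $B$.

**Lemma A.3.** *Let $S$ be a norming matrix for $B$, let $0<\theta\le1$ and let $y$ be a random element of $\mathcal K$ with*
$$\|\mathbb Eyy'-\Pi(I+\theta S)\Pi\|+n^{-1/2}\le\theta/800.$$
*Then some value of $y$ and some $z\in\Omega$ satisfy $q_B(z)\ge0$ and $|X'(z-y)|_\infty\le C\rho\log2k$, with $\rho$ as in Lemma A.2.*

*Proof.* Let $\eta$ be the operator norm in the hypothesis. Then $\mathbb Ey'By\ge(\theta-\eta)\|B\|_*$. Because $|(\Pi S\Pi)_{ii}|\le5/\sqrt n$, we also have $\mathbb E(1-y_i^2)\le\eta+6/\sqrt n$. Finally, $\sum_ib_i=\|B\|_*$. The lower bound on $z'Bz$ in Lemma A.2 therefore has expectation at least
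$$(\theta-129\eta-768/\sqrt n)\|B\|_*\ge0.\qquad∎$$

### A.3. Sign vectors with prescribed covariance

The following construction uses the sine transform familiar from Krivine (1979).

**Lemma A.4.** *If $N$ is symmetric and $\|N\|\le1/10$, there is a mean-zero random vector $\zeta$ with $\mathbb E\zeta\zeta'=I+N$, with $\zeta_l^2=1+N_{ll}$ almost surely, and with $\mathbb Ee^{v'\zeta}\le e^{C|v|^2}$ for all $v$.*

*Proof.* Put $s_l=(1+N_{ll})^{1/2}$. Let $F$ have zero diagonal and off-diagonal entries $N_{lm}/(s_ls_m)$, so that $\|F\|\le2/9$. Let $\Sigma=I+\sin(\pi F/2)$, with the sine applied entrywise. The operator norm is submultiplicative under entrywise products, so
$$\|\Sigma-I\|\le\sinh(\pi/9)<1/2.$$
Take a centered Gaussian vector $G$ with covariance $\Sigma$, and put $\zeta_l=s_l\operatorname{sign}G_l$. The arcsine formula gives the stated covariance.

Write $G=G^{(1)}+G^{(2)}$, where the summands are independent centered Gaussian vectors and $G^{(2)}$ has covariance $I/2$. Given $G^{(1)}$, the signs are independent, and the conditional mean of $v'\zeta$ is an odd, $C|v|$-Lipschitz function of $G^{(1)}$. Hoeffding's inequality and Gaussian concentration give the exponential bound. ∎

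**Lemma A.5.** *For every $\theta\in(0,1/40]$ there is $\delta\in(0,1)$ with the following property. Suppose that $\|\Gamma-I\|\le\theta$, $h\log2k\le\delta$ and $|\beta-1|\le\delta$. If $S$ is a norming matrix for $B$, then some $z\in\Omega$ has $q_B(z)\ge0$ and, for all $j$,*
$$\Big|\,|(X'z)_j|-\beta\{1+\theta(X'SX)_{jj}\}^{1/2}\Big|\le C\sqrt h\log2k.$$

*Proof.* Put $Q=\Pi-H$, and let $T=(X,\ Q)$, an $n\times(k+n)$ matrix. Apply Lemma A.4 to
$$N=\operatorname{diag}(\Gamma-I,\,0)+\theta T'ST,$$
which has norm at most $4\theta$. Write $\zeta=(\xi,w)$ with $\xi\in\mathbb R^k$. Since $(X\Gamma^{-1},\ Q)T'=\Pi$, the vector $X\Gamma^{-1}\xi+Qw$ has covariance $\Pi(I+\theta S)\Pi$. Moreover,
$$\xi_j^2=1+\theta(X'SX)_{jj},\qquad w_i^2=1+\theta(QSQ)_{ii}=1+O(\sqrt h).$$
The last estimate holds because $S_{ii}=0$ and $|e_i-Qe_i|^2=H_{ii}+1/n\le2h$.

For small $\gamma>0$, let $\mathcal G$ be the event that all coordinates of $X\Gamma^{-1}\xi$ and $(H+J)w$ are at most $\gamma$ in absolute value. The $i$th rows of $X\Gamma^{-1}$ and $H+J$ have squared norm at most $2(H_{ii}+1/n)$, and $\sum_i(H_{ii}+1/n)=k+1$. Using $e^{-s}\le(2/s)e^{-s/2}$, we obtain
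$$\Pr(\mathcal G^c)\le4\sum_i\exp\Big(-\frac{c\gamma^2}{H_{ii}+1/n}\Big)\le Ck\gamma^{-2}e^{-c\gamma^2/h}.$$
For fixed $\gamma$, this tends to zero with $\delta$, uniformly in $k$.

Let $y$ have the conditional distribution, given $\mathcal G$, of
$$\beta X\Gamma^{-1}\xi+(1-4\gamma)Qw.$$
For small $\delta$, we have $|y_i|\le2\gamma+(1-4\gamma)(1+2\gamma)\le1$. Thus $y\in\mathcal K$, and $X'y=\beta\xi$.

Linear forms in $\zeta$ with bounded coefficient norm have bounded fourth moments. Hence
$$\|\mathbb Eyy'-\Pi(I+\theta S)\Pi\|\le C\{\gamma+\delta+\Pr(\mathcal G^c)^{1/2}\}.$$
Choose $\gamma$ and then $\delta$ small in terms of $\theta$. Since $1/n\le h$ and the rows of $X$ have norm at most $\sqrt{2h}$, Lemma A.3 completes the proof. ∎

### A.4. Proofs of the upper bounds

*Proof of Theorem 3.1.* Fix $B\in\mathcal B$. Let $h_0\le1/4$ be a small absolute constant, chosen in Case 3.

*Case 1: $\sigma\ge\sigma_0$.* Write $B=\lambda A+R$ with $\langle R,A\rangle=0$. Lemma A.1 gives $z$ with $q_R(z)\ge0$, $\lambda f(z)\ge0$ and $|f(z)|\le4K\sqrt h$. In particular, $q_B(z)\ge0$.

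*Case 2: $\sigma<\sigma_0$ and $h>h_0$.* By (4) and Chebyshev's inequality, some $z$ has $q_B(z)\ge0$ and $|f(z)|\le2\sigma_0/\sqrt{c_0}\le C\sqrt h$.

*Case 3: $\sigma<\sigma_0$ and $h\le h_0$.* By (7), $k\le\sigma_0^2$. Because $M$ depends on $x$ only through $H$, we may assume that $\Gamma=I$.

Choose $\lambda$ to minimize $\|B-\lambda A\|_*$, and put $R=B-\lambda A$. Duality between the trace and operator norms gives a symmetric matrix of norm at most one that is orthogonal to $A$ and has inner product $\|R\|_*$ with $R$. Deleting its diagonal gives a norming matrix $S$ for $R$ with $\langle S,A\rangle=0$. Therefore
$$|\operatorname{tr}X'SX|=|\langle S,H-A\rangle|=2|d'S\mathbf 1|\le8h.$$

Apply Lemma A.5 to $R$ with $\theta=1/40$. Because $k$ is bounded, it gives $z$ with $q_R(z)\ge0$ and
$$|\sqrt M-\beta\sqrt k|\le C_1\sqrt h,$$
where $C_1$ is absolute. Take $\beta=1+C_1\sqrt h$ if $\lambda\ge0$, and $\beta=1-C_1\sqrt h$ otherwise. The hypotheses of Lemma A.5 hold if $h_0$ is small enough. Then $\lambda f(z)\ge0$, so $q_B(z)\ge0$, and $|M-k|\le C\sqrt h$.

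In all three cases, Lemma 2.2 applies to the set $\{z:|M-k|\le C\sqrt h\}$. ∎

*Proof of Theorem 4.1.* Apply Lemma A.5 with $\beta=1$ and $\theta=\min(\varepsilon/10,1/40)$. We have $|(X'SX)_{jj}|\le2$ and $1/n\le h$. Thus, for small enough $\delta$, every $B\in\mathcal B$ has $q_B(z)\ge0$ at some $z$ with $\big||t_j|-1\big|\le\varepsilon$ for all $j$. Now use Lemma 2.2. ∎

*Proof of Theorem 4.2.* Fix $B\in\mathcal B$ with norming matrix $S$, and put $\theta=(\log n)^{-2}$. By Lemma A.4, there is a sign vector $\zeta$ with covariance $I+S/20$. Independently, choose a unit $U$ and a sign $s$ uniformly at random. Set
$$\mu=\sqrt{1-20\theta}\;s\sqrt n\,He_U+\sqrt{20\theta}\;\zeta.$$
Since $|H_{iU}|\le h$, we have $|\mu|_\infty\le1-\varepsilon+\sqrt{20\theta}\le1$ for large $n$. Also,
$$\mathbb E\mu\mu'=(1-20\theta)H+20\theta I+\theta S.$$

Given $\mu$, let $w$ have independent $\pm1$ coordinates with mean $\mu$, and put $v=w-\mu$. Then $\mathbb E(v\mid\mu)=0$ and $\mathbb Evv'=(1-20\theta)(I-\operatorname{diag}H)$. With $Q=\Pi-H$, define
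$$y_0=\Pi\mu+Qv=w-Jw-Hv.$$
Direct calculation gives
$$\mathbb Ey_0y_0'=\Pi(I+\theta S)\Pi-(1-20\theta)\,Q(\operatorname{diag}H)Q,$$
and the last term has norm at most $h$. Furthermore,
$$(X'y_0)_j=\sqrt{1-20\theta}\;s\,x_{Uj}+\sqrt{20\theta}\,(X'\zeta)_j.$$

Let $\mathcal G$ be the event that
$$|Jw+Hv|_\infty\le n^{-1/5}\qquad\text{and}\qquad|X'\zeta|_\infty\le(\log n)^{2/3}.$$
Both $\zeta$ and $v$ satisfy the exponential bound of Lemma A.4, and $Jw=\sqrt{20\theta}\,J\zeta+Jv$. The rows of $H$ have squared norm at most $n^{-1/2}$. A union bound therefore gives $\Pr(\mathcal G^c)\le n^{-2}$ for large $n$.

Let $y$ have the conditional distribution of $y_0/(1+n^{-1/5})$ given $\mathcal G$. Then $y\in\mathcal K$ and $|X'y|_\infty\le L+o(1)$. Because $|y_0|^2\le9n$ always,
$$\|\mathbb Eyy'-\Pi(I+\theta S)\Pi\|=O(n^{-1/5})=o(\theta).$$
Apply Lemma A.3 with $\rho=L\sqrt{k/n}$. The rounding error is at most $CL(\log n)^{-1/2}$. Thus some $z$ has $q_B(z)\ge0$ and $\max_j|t_j|\le(1+\varepsilon)L$. All estimates are uniform in $B$ and $x$, so Lemma 2.2 completes the proof. ∎
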